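\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{A stronger relaxed stochastic maximum principle for optimal control problems of backward systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the control of a multidimensional backward stochastic differential equation with a compact control set and Lipschitz, continuously differentiable coefficients. We prove that an optimal relaxed control maximizes the Hamiltonian along an adjoint process which is driven by an additional, independent noise. The known relaxed maximum principle is the average of this condition over the new noise, and it is strictly weaker. The new condition holds exactly for the limits of strict controls that satisfy Pontryagin's condition asymptotically. It implies pointwise identities, which force optimal relaxed controls to be strict under a twist condition. If the coefficients are also bounded with Lipschitz derivatives, the twist condition makes the maximizer of the Hamiltonian unique. For certain problems that are affine in the state, the new condition is also sufficient for the optimality of suitably balanced relaxed controls.

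\medskip
\textbf{Keywords.} Backward stochastic differential equation, relaxed control, strict control, maximum principle, adjoint equation, stable convergence.

\medskip
\textbf{AMS Subject Classification.} 93E20, 60H10, 49K45.
\end{abstract}

\section{Introduction}

The system considered in this paper is the backward stochastic differential equation (BSDE)
\[
\left\{
\begin{array}{l}
dy_t=b(t,y_t,z_t,v_t)\,dt+z_t\,dW_t,\\
y_T=\xi,
\end{array}
\right.
\]
where $y$ is $n$-dimensional and $W$ is a $d$-dimensional Brownian motion. A strict control $v$ takes its values in a compact set $U$, which need not be convex. The cost to be minimized is
\[
J(v)=\E\Big[g(y_0)+\int_0^Th(t,y_t,z_t,v_t)\,dt\Big].
\]
A relaxed control $q$ takes its values in the probability measures on $U$. Its trajectory and its cost are obtained by averaging $b$ and $h$ with respect to $q_t$.

For forward-backward systems and strict controls, the maximum principle was obtained by Peng \cite{Peng} on convex domains. Nonconvex domains were treated by Xu \cite{Xu}, Yong \cite{Yong}, Wu \cite{Wu} and Hu \cite{Hu}. A recent extension to quadratic generators is due to Hu, Li and Wen \cite{HLW}. For backward systems and strict controls, the principle on a nonconvex domain goes back to Dokuchaev and Zhou \cite{DZ}.

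The closest work is that of Bahlali \cite{B1}, which treats both strict and relaxed controls; see also \cite{B2,B3}. Let $H=p\cdot b-h$, and let a bar denote the average with respect to an optimal relaxed control $\mu_t$. Theorem 18 of \cite{B1} states that $\mu_t$ is carried by the maximizers of $H(t,y_t,z_t,\bar p_t,\cdot)$, where
\[
-d\bar p_t=\bar H_y\,dt+\bar H_z\,dW_t,\qquad \bar p_0=g_y(y_0).
\]
To our knowledge, the later relaxed principles for backward systems use the same averaged adjoint equation.

Our objective is to show that this equation discards necessary conditions, and to recover them. The function $H_z$ is a diffusion coefficient, and it depends on the control. When strict controls oscillate towards $\mu$, their trajectories converge strongly, but their adjoint processes in general do not. They converge in law to the solution of
\begin{equation}\label{intro}
-dp_t=\bar H_y\,dt+\bar H_z\,dW_t+dN_t,\qquad
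d\langle N\rangle_t=\sum_{j=1}^d\mathrm{Cov}_{\mu_t}(H_{z^j})\,dt,
\end{equation}
where $p_0=g_y(y_0)$ and the martingale $N$ is driven by a Brownian motion independent of $W$. The process $\bar p$ is the conditional mean of $p$ given $W$.

Our main result, Theorem \ref{main}, is that an optimal $\mu$ maximizes the Hamiltonian along $p$, that is, for almost every realization of the new noise. We assume only that the coefficients are Lipschitz and continuously differentiable in the state, which is less than in \cite[Theorem 18]{B1}. We also show that nothing is lost in the limit: a relaxed control satisfies the new condition if and only if it is a limit of strict controls that satisfy Pontryagin's condition asymptotically.

The theorem has consequences that involve only the original probability space (Theorem \ref{wiener}). The maximum condition holds along a whole family of adapted adjoint processes, of which $\bar p$ is one. Moreover, a sequence of pointwise identities holds. The first of them gives
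\begin{equation}\label{first}
\big(b(a)-b(a')\big)^\top\big(H_z(a)-H_z(a')\big)=0
\end{equation}
for $a,a'$ in the support of $\mu_t$. If (\ref{first}) fails for all $a\ne a'$, which we call the twist condition, then the optimal relaxed control is strict.

When the coefficients are bounded with Lipschitz derivatives, (\ref{first}) extends to all maximizers of the Hamiltonian (Theorem \ref{ties}). Under these assumptions this strengthens the principle for strict controls as well. Finally, Theorem \ref{suff} gives a class of affine problems and balanced controls for which the new condition is necessary and sufficient. We make no claim about the existence of optimal controls, nor about sufficiency in general.

Some ideas come from earlier work. The passage through near optimal strict controls follows \cite{B1}. It is well known that a controlled diffusion coefficient should be relaxed by a martingale measure rather than by its average; see El Karoui and M\'el\'eard \cite{EM}, and Bahlali, Djehiche and Mezerdi \cite{BDM} for the maximum principle of forward systems. Kr\v{s}ek and Possama\"{\i} \cite{KP} use BSDEs driven by martingale measures to prove the existence of optimal contracts. In those works the extra noise is part of the controlled model. Here the model is that of \cite{B1}, unchanged, and the noise enters only the multiplier. Identity (\ref{first}) resembles Goh's condition \cite{Goh} in being an equality. Second order inequalities for singular stochastic controls can be found in Tang \cite{Tang} and in Dong and Meng \cite{DM}.

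Section 2 contains the assumptions and the two adjoint equations. In Section 3 we approximate relaxed controls by strict ones and identify the limit of the adjoint processes. Section 4 gives the necessary and the sufficient conditions for relaxed controls. Section 5 treats the maximizers outside the support, and in particular strict controls. Section 6 contains two examples.

\medskip
The letter $C$ denotes a constant that does not depend on the controls. We write $z^j$ for the $j$-th column of $z$, and $\M$ for the space of real $(n+1)\times(n+1)$ matrices with the Euclidean inner product $\langle\cdot,\cdot\rangle$. For $X\in\M$, $X\otimes X$ is the operator $Y\mapsto\langle X,Y\rangle X$. The abbreviation a.e.\ refers to time and to all the randomness present.

\section{Formulation of the problem}

Let $(\Omega,\mathcal F,\mathcal P)$ carry the Brownian motion $W$. Let $(\mathcal F_t)_{t\le T}$ be its augmented filtration, with $\mathcal F=\mathcal F_T$. Let $U$ be a compact metric space and $\xi\in L^2(\mathcal F_T;\R^n)$. We put
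\[
f=(b,h):[0,T]\times\R^n\times\R^{n\times d}\times U\longrightarrow\R^{n+1},
\]
and denote by $\nabla f$ its derivative with respect to $\zeta=(y,z)$. The first assumption below is always in force. The second is used only where stated.

\begin{description}
\item[(H1)] The function $f$ is Borel, and differentiable in $(y,z)$. For every $t$, $f$ and $\nabla f$ are continuous in $(y,z,a)$. The function $g:\R^n\to\R$ is of class $C^1$. The functions $\nabla f$, $g_y$ and $f(\cdot,0,0,\cdot)$ are bounded.
\item[(H2)] The function $f$ is bounded. The derivatives $\nabla f$ and $g_y$ are Lipschitz in $(y,z)$, uniformly in $(t,a)$.
\end{description}

\begin{definition}
The set $\mathcal R$ of relaxed controls consists of the predictable processes $q$ whose values are probability measures on $U$. The set $\mathcal U$ of strict controls consists of the predictable $U$-valued processes. We identify $u\in\mathcal U$ with $\delta_u\in\mathcal R$.
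\end{definition}

Progressive processes agree a.e.\ with predictable ones, so these are the classes of \cite{B1}. We write $\varphi(q_t)$ for $\int_U\varphi(a)\,q_t(da)$. The trajectory $\zeta^q=(y^q,z^q)$ and the cost of $q\in\mathcal R$ are given by
\begin{gather*}
dy^q_t=b(t,\zeta^q_t,q_t)\,dt+z^q_t\,dW_t,\qquad y^q_T=\xi,\\
J(q)=g(y^q_0)+\E\int_0^Th(t,\zeta^q_t,q_t)\,dt.
\end{gather*}
A control $\mu$ is optimal if $J(\mu)=J^*:=\inf_{\mathcal R}J$.

For $m=2,4$ put $\|(Y,Z)\|_m^m=\E[\sup_t|Y_t|^m+(\int_0^T|Z_t|^2dt)^{m/2}]$. We use the standard estimate for Lipschitz BSDEs \cite[Proposition 3.2]{BDHPS}. If $(Y,Z)$ solves such an equation and its drift is bounded by $C(|Y_t|+|Z_t|)+r_t$, then
\begin{equation}\label{apriori}
\|(Y,Z)\|_m^m\le C\,\E\Big[|Y_T|^m+\Big(\int_0^Tr_t\,dt\Big)^m\Big].
\end{equation}
In particular $\|\zeta^q\|_2\le C$.

It is convenient to write the Hamiltonian as $H=P\cdot f$ with $P=(p,-1)\in\R^{n+1}$. Let $A$ and $C^j$ be the matrices of $\M$ whose first $n$ rows form $f_y^\top$ and $f_{z^j}^\top$ respectively, and whose last row is zero. Thus
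\[
AP=(H_y,0),\qquad C^jP=(H_{z^j},0).
\]
Once a control $q$ is fixed, $f_t(a)$, $b_t(a)$, $A_t(a)$ and $C^j_t(a)$ denote these functions at $(t,\zeta^q_t,a)$. A bar denotes the average with respect to $q_t$. We put
\[
D^j_t(a)=C^j_t(a)-\bar C^j_t,\qquad
\Gamma_t=\sum_{j=1}^d\int_UD^j_t(a)\otimes D^j_t(a)\,q_t(da).
\]

Let $B$ be a standard $\M$-valued Brownian motion on a second space $(\Omega',\mathcal P')$, with expectation $\E'$. On the product space put $G_t=\int_0^t\Gamma_s^{1/2}\,dB_s$. The symbol $\E$ denotes the full expectation.

\begin{definition}
The averaged adjoint process $\bar P=(\bar p,-1)$ and the adjoint process $P=(p,-1)$ of $q$ both start from $P_0=(g_y(y_0^q),-1)$, and solve
\begin{align}
d\bar P_t&=-\Big(\bar A_t\,dt+\sum_j\bar C^j_t\,dW^j_t\Big)\bar P_t,\label{avg}\\
dP_t&=-\Big(\bar A_t\,dt+\sum_j\bar C^j_t\,dW^j_t+dG_t\Big)P_t.\label{adj}
\end{align}
For an $\R^{n+1}$-valued process $X$ we set
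\[
\Delta(q,X)=\E\int_0^T\Big[\max_{a\in U}X_t\cdot f_t(a)-X_t\cdot\bar f_t\Big]dt\ \ge0.
\]
The defect of $q$ is $\D(q)=\Delta(q,P)$.
\end{definition}

These equations are linear with bounded coefficients. They have unique solutions, and all the moments of $\sup_t(|P_t|+|\bar P_t|)$ are bounded uniformly in $q$. The last row of $G$ vanishes, so the last coordinate of $P$ does stay equal to $-1$. The first $n$ coordinates of (\ref{adj}) give (\ref{intro}).

The principle of \cite{B1} reads $\Delta(\mu,\bar P)=0$. For a strict control $u$ we have $\Gamma=0$ and $P=\bar P$, so $\D(u)$ is the usual measure of the violation of Pontryagin's condition.

Let $\Phi$ be the matrix solution of (\ref{avg}) with $\Phi_0=I$. It is continuous and invertible. Since $G$ is orthogonal to $W$, It\^o's formula gives
\begin{equation}\label{freeze}
P_t=\Phi_tQ_t,\qquad dQ_t=-\Phi_t^{-1}(dG_t)\,\Phi_tQ_t,\qquad Q_0=P_0.
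\end{equation}
For almost every fixed $\omega\in\Omega$, this is a linear equation on $\Omega'$ with bounded deterministic coefficients. Hence $\E'Q_t=P_0$ and
\begin{equation}\label{mean}
\E'P_t=\Phi_tP_0=\bar P_t.
\end{equation}

\section{Approximation by strict controls}

\subsection{Approximation of trajectories}

For $u^k\in\mathcal U$ and $q\in\mathcal R$, we write $u^k\to q$ if the measures $\delta_{u^k_t}(da)\,dt$ converge weakly on $[0,T]\times U$ to $q_t(da)\,dt$, in probability.

\begin{lemma}[Chattering lemma, \cite{ENJ}]\label{chatter}
For every $q\in\mathcal R$ there are $u^k\in\mathcal U$ such that $u^k\to q$.
\end{lemma}

\begin{lemma}\label{traj}
Suppose that $u^k\to q$.
\begin{enumerate}
\item Let $\varphi_t(\omega,a)$ be measurable and continuous in $a$, and suppose that $\E\int_0^T\sup_a|\varphi_t(a)|^2dt<\infty$. Then
\begin{equation}\label{weak}
\E\sup_t\Big|\int_0^t\big[\varphi_s(u^k_s)-\varphi_s(q_s)\big]ds\Big|^2\longrightarrow0.
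\end{equation}
\item We have $\|\zeta^{u^k}-\zeta^q\|_2\to0$ and $J(u^k)\to J(q)$.
\end{enumerate}
In particular $\inf_{\mathcal U}J=J^*$, and an optimal strict control is optimal in $\mathcal R$.
\end{lemma}

\begin{proof}
1. We may pass to a subsequence along which the measures converge almost surely. For fixed $\omega$ and $t$, the function $\mathbf 1_{[0,t]}\varphi$ is a limit in $L^1(0,T;C(U))$ of continuous functions. All the measures have the time marginal $dt$, so the integral in (\ref{weak}) tends to zero. The convergence is uniform in $t$ by equicontinuity. Dominated convergence gives (\ref{weak}).

2. Put $F^k_t=\int_0^t[b_s(u^k_s)-\bar b_s]\,ds$, computed along $q$. The process $y^q+F^k$ has drift $b(t,\zeta^q_t,u^k_t)$, diffusion coefficient $z^q$ and terminal value $\xi+F_T^k$. Apply (\ref{apriori}) to its difference with $y^{u^k}$, with $r_t=C|F^k_t|$. By (\ref{weak}) we get $\|\zeta^{u^k}-\zeta^q\|_2\to0$. The costs converge because $g$ and $h$ are Lipschitz and (\ref{weak}) applies to $h$.
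\end{proof}

\subsection{Necessary conditions for near optimal strict controls}

\begin{lemma}\label{expand}
Let $q,q'\in\mathcal R$ and $0<\eta\le1$. Put $q^\eta=(1-\eta)q+\eta q'$ and $\delta=(\delta y,\delta z)=\zeta^{q^\eta}-\zeta^q$. Then $\|\delta\|_2\le C\eta$ and, with the notation attached to $q$,
\begin{equation}\label{exp}
J(q^\eta)-J(q)=-\eta\,\E\int_0^T\bar P_t\cdot\big(f_t(q'_t)-\bar f_t\big)dt+R.
\end{equation}
Here $|R|\le C\eta\big(\eta+\rho^0+(\E\int_0^T\rho_t^4\,dt)^{1/4}\big)$, where
\begin{align*}
\rho^0&=\sup_{0\le\lambda\le1}|g_y(y_0^q+\lambda\,\delta y_0)-g_y(y_0^q)|,\\
\rho_t&=\sup_{0\le\lambda\le1,\ a\in U}|\nabla f(t,\zeta^q_t+\lambda\delta_t,a)-\nabla f(t,\zeta_t^q,a)|.
\end{align*}
Under (H2) we have $\|\delta\|_4\le C\eta$ and $|R|\le C\eta^2$.
\end{lemma}

\begin{proof}
The drift of $\delta y$ is bounded by $C|\delta_t|+\eta|b_t(q'_t)-\bar b_t|$. The estimates of $\delta$ therefore follow from (\ref{apriori}). It\^o's formula for $\bar p\cdot\delta y$ gives
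\begin{align}
J(q^\eta)-J(q)={}&g(y_0^q+\delta y_0)-g(y_0^q)-g_y(y_0^q)\cdot\delta y_0\nonumber\\
&-\E\int_0^T\bar P_t\cdot\big[f(t,\zeta^q_t+\delta_t,q^\eta_t)-\bar f_t-\nabla f(t,\zeta^q_t,q_t)\delta_t\big]dt.\label{dual}
\end{align}
The expression in square brackets equals
\[
\eta\big(f_t(q'_t)-\bar f_t\big)+\int_0^1\big[\nabla f(t,\zeta^q_t+\lambda\delta_t,q_t^\eta)-\nabla f(t,\zeta^q_t,q_t)\big]\delta_t\,d\lambda.
\]
This gives (\ref{exp}), with
\[
|R|\le\rho^0|\delta y_0|+\E\int_0^T|\bar P_t|(\rho_t+C\eta)|\delta_t|\,dt.
\]
The first bound on $R$ follows from H\"older's inequality with exponents $4,4,2$. Under (H2) we have $\rho^0\le C|\delta y_0|$ and $\rho_t\le C|\delta_t|$. The second bound then follows from $\E\int_0^T|\bar P_t||\delta_t|^2dt\le C\|\delta\|_4^2$.
\end{proof}

\begin{lemma}\label{near}
If $\mu$ is optimal and $u^k\to\mu$, then $\D(u^k)\to0$. Under (H2), every $u\in\mathcal U$ satisfies $\D(u)^2\le C(J(u)-J^*)$.
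\end{lemma}

\begin{proof}
Given $u\in\mathcal U$, measurable selection provides $w\in\mathcal U$ such that $w_t$ maximizes $\bar P_t\cdot f_t(\cdot)$. Take $q=u$ and $q'=w$ in (\ref{exp}). Since $J(q^\eta)\ge J^*$,
\begin{equation}\label{gap}
\eta\,\D(u)\le J(u)-J^*+|R|.
\end{equation}

Apply this to $u^k$ with $\eta_k=\min\{1,(J(u^k)-J^*+1/k)^{1/2}\}$, which tends to zero by Lemma \ref{traj}. The points $\zeta^{u^k}+\lambda\delta^k$ converge in measure to $\zeta^\mu$, uniformly in $\lambda$. As $\nabla f$ is continuous and $U$ is compact, the corresponding $\rho^k$ tend to zero in measure. They are bounded, so they tend to zero in $L^4$. Likewise $\rho^{0,k}\to0$. Dividing (\ref{gap}) by $\eta_k$ gives $\D(u^k)\to0$.

Under (H2), choose $C$ so large that $|R|\le C\eta^2$ and $\D(u)\le2C$. If $\D(u)>0$, take $\eta=\D(u)/(2C)$ in (\ref{gap}).
\end{proof}

\subsection{Approximation of adjoint processes}

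A sequence of random elements on $\Omega$ converges stably if it converges in law jointly with every fixed $\mathcal F$-measurable random variable. Since $W$ generates $\mathcal F$, this is the same as convergence in law jointly with $W$. We use two known results, for processes with continuous paths.

\begin{description}
\item[(L1)] (Jacod \cite[Theorem 2-1]{Jacod}.) Let $G^k$ be $(\mathcal F_t)$-martingales starting from $0$, and let $\Gamma$ be bounded and predictable. Suppose that $\langle G^k,W\rangle_t\to0$ and $\langle G^k\rangle_t\to\int_0^t\Gamma_s\,ds$ in probability for every $t$. Then $G^k$ converges stably to $\int_0^\cdot\Gamma_s^{1/2}dB_s$, where $B$ is a Brownian motion independent of $\mathcal F$.
\item[(L2)] (Kurtz and Protter \cite[Theorem 5.4]{KuP}.) Let $X^k$ be matrix-valued It\^o processes with uniformly bounded drift and diffusion coefficients. Suppose that $(W,X^k)$ converges in law to $(W,X)$, and let $dP^k=-(dX^k)P^k$ with deterministic initial values $P^k_0\to P_0$. Then $(W,P^k)$ converges in law to $(W,P)$, where $dP=-(dX)P$.
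\end{description}

\begin{theorem}[Limit of the adjoint processes and of the defects]\label{limit}
Let $q\in\mathcal R$ be arbitrary and $u^k\to q$. Then the adjoint processes $P^k$ of $u^k$ converge stably to the solution $P$ of (\ref{adj}), and
\[
\lim_{k\to\infty}\D(u^k)=\D(q).
\]
\end{theorem}

\begin{proof}
Let $A^k_t$ and $C^{j,k}_t$ be the matrices evaluated at $(t,\zeta^{u^k}_t,u^k_t)$. All other quantities are computed along $q$. By Lemma \ref{traj}, the compactness of $U$ and bounded convergence,
\[
A^k-A(u^k)\to0,\qquad C^{j,k}-C^j(u^k)\to0\qquad\text{in }L^2(\Omega\times[0,T]).
\]
Put $G^k_t=\sum_j\int_0^t(C^{j,k}_s-\bar C^j_s)\,dW^j_s$. By (\ref{weak}), in probability,
\begin{align*}
\langle G^k,W^j\rangle_t&=\int_0^tD^j_s(u^k_s)\,ds+o(1)\longrightarrow\int_0^tD^j_s(q_s)\,ds=0,\\
\langle G^k\rangle_t&=\sum_j\int_0^tD_s^j(u^k_s)\otimes D^j_s(u^k_s)\,ds+o(1)\longrightarrow\int_0^t\Gamma_s\,ds.
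\end{align*}
By (L1), $G^k$ converges stably to $G$. By (\ref{weak}) again, $\int_0^\cdot A^k\,ds$ converges uniformly in probability to $\int_0^\cdot\bar A\,ds$. Hence
\[
X^k=\int_0^\cdot A^k_s\,ds+\sum_j\int_0^\cdot\bar C^j_s\,dW^j_s+G^k
\]
converges stably to the driver of (\ref{adj}). Since $dP^k=-(dX^k)P^k$ and $P^k_0\to P_0$, (L2) gives the first assertion.

In the definition of $\D(u^k)$ we may replace $\zeta^{u^k}$ by $\zeta^q$, with an error of at most $C\|\zeta^{u^k}-\zeta^q\|_2$. Thus
\[
\D(u^k)=\Delta(q,P^k)-\E\int_0^TP^k_t\cdot dF^k_t+o(1),\qquad F^k_t=\int_0^t\big[f_s(u^k_s)-\bar f_s\big]ds.
\]
Integration by parts and (\ref{weak}) give
\[
\E\int_0^TP^k_t\cdot dF^k_t=\E\big[P^k_T\cdot F^k_T\big]+\E\int_0^TF^k_t\cdot A^k_tP^k_t\,dt\longrightarrow0.
\]
For almost every $\omega$, the map
\[
\pi\longmapsto\int_0^T\Big[\max_a\pi_t\cdot f_t(a)-\pi_t\cdot\bar f_t\Big]dt
\]
is continuous on $C([0,T];\R^{n+1})$. It is bounded by $\sup_t|\pi_t|$ times a fixed square integrable random variable, so its values at $P^k$ are uniformly integrable. Stable convergence therefore yields $\Delta(q,P^k)\to\Delta(q,P)$.
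\end{proof}

\begin{remark}\rm
Lemma 17 of \cite{B1} asserts that $P^k$ converges strongly to $\bar P$. This is not true in general. Take $n=d=1$, $U=\{-1,1\}$, $b=0$, $g=0$, $\xi=0$ and $h=a\arctan z$. Every control is optimal. Let $u^k$ alternate between $1$ and $-1$ on intervals of length $T/k$. Then $p^k=\int_0^\cdot u^k\,dW$ is a Brownian motion, whereas the limit control has $\bar p=0$. The conclusion of \cite[Theorem 18]{B1} is nevertheless correct: it is the case $\theta=0$ of Theorem \ref{wiener} below.
\end{remark}

\section{Necessary and sufficient optimality conditions for relaxed controls}

\subsection{Necessary optimality conditions}

\begin{theorem}[Necessary optimality conditions for relaxed controls]\label{main}
Assume (H1). Let $\mu\in\mathcal R$ have the trajectory $(y,z)$, and let $P=(p,-1)$ solve (\ref{adj}).
\begin{enumerate}
\item If $\mu$ is optimal, then for $dt\otimes\mathcal P\otimes\mathcal P'$-almost every $(t,\omega,\omega')$,
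\begin{equation}\label{MP}
\int_UH(t,y_t,z_t,p_t,a)\,\mu_t(da)=\max_{a\in U}H(t,y_t,z_t,p_t,a).
\end{equation}
\item Condition (\ref{MP}) holds if and only if some sequence of strict controls $u^k\to\mu$ satisfies $\D(u^k)\to0$. In that case every sequence of strict controls $u^k\to\mu$ does.
\item If (H2) also holds, then $\D(q)^2\le C(J(q)-J^*)$ for every $q\in\mathcal R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (\ref{MP}) means that $\D(\mu)=0$. Assertion 2 follows from Lemma \ref{chatter} and Theorem \ref{limit}. Assertion 1 follows from assertion 2 and Lemma \ref{near}. For assertion 3, take $u^k\to q$ and pass to the limit in the inequality of Lemma \ref{near}, using Lemma \ref{traj} and Theorem \ref{limit}.
\end{proof}

\subsection{Conditions on the original probability space}

Fix $q\in\mathcal R$. A \emph{weight} is an $\R^d$-valued function $\theta_t(\omega,a)$, jointly predictable in $(t,\omega)$ and Borel in $a$, such that $\int_U|\theta_t|^2dq_t\le K$ for some constant $K$. Put
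\[
\Theta_t=\sum_j\int_U\theta^j_t(a)D^j_t(a)\,q_t(da),
\]
and let $P^\theta$ be the $(\mathcal F_t)$-adapted solution of
\begin{equation}\label{theta}
dP^\theta_t=-\Big((\bar A_t+\Theta_t)\,dt+\sum_j\bar C^j_t\,dW^j_t\Big)P^\theta_t,\qquad P_0^\theta=P_0.
\end{equation}
This is the averaged adjoint equation with $\int_U(H_z-\bar H_z)\theta_t\,dq_t$ added to $\bar H_y$.

\begin{lemma}\label{girs}
For every $q\in\mathcal R$ and every weight, $\Delta(q,P^\theta)\le C_K\,\D(q)^{3/4}$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $|\langle\Theta_t,X\rangle|\le K^{1/2}|\Gamma_t^{1/2}X|$ for all $X\in\M$. Hence $\Theta_t=\Gamma_t^{1/2}\gamma_t$, where $\gamma_t$ is given by the pseudo-inverse, is predictable, and satisfies $|\gamma_t|^2\le K$. Put
\[
L=\exp\Big(\int_0^T\langle\gamma_t,dB_t\rangle-\frac12\int_0^T|\gamma_t|^2dt\Big).
\]
Fix $\omega$. Under the probability $L\,d\mathcal P'$, the process $G$ has the deterministic drift $\Theta$. By (\ref{freeze}), $m_t=\E'[LQ_t]$ solves $\dot m=-\Phi^{-1}\Theta\Phi m$. Therefore $\E'[LP_t]=\Phi_tm_t=P^\theta_t$.

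Let $e_t=\max_aP_t\cdot f_t(a)-P_t\cdot\bar f_t$. This is a convex function of $P_t$, and $0\le e_t\le C|P_t|(1+|\zeta_t^q|)$. The inequalities of Jensen and H\"older give
\[
\Delta(q,P^\theta)\le\E\int_0^TLe_t\,dt\le\D(q)^{3/4}\Big(\E\int_0^TL^4e_t\,dt\Big)^{1/4}.
\]
The last factor is bounded by a constant depending on $K$, because $L$ and $\sup_t|P_t|$ have moments of all orders and $\|\zeta^q\|_2\le C$.
\end{proof}

From now on we write $H_z(t,a)=H_z(t,y_t,z_t,\bar p_t,a)$, and $\mathcal A_t$ denotes the compact set of maximizers of $a\mapsto H(t,y_t,z_t,\bar p_t,a)$.

\begin{theorem}[Adapted and pointwise conditions]\label{wiener}
Assume (H1), and let $\mu$ satisfy (\ref{MP}), as it does if it is optimal.
\begin{enumerate}
\item For every weight $\theta$, the measure $\mu_t$ is carried a.e.\ by the maximizers of $a\mapsto P_t^\theta\cdot f_t(a)$. In particular $\operatorname{supp}\mu_t\subset\mathcal A_t$.
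\item Almost everywhere, for all $k\ge1$, all $j_1,\dots,j_k$, all $a_1,\dots,a_k\in\operatorname{supp}\mu_t$ and all $a'\in\mathcal A_t$,
\begin{equation}\label{words}
\big(f_t(a')-\bar f_t\big)\cdot D^{j_k}_t(a_k)\cdots D^{j_1}_t(a_1)\bar P_t=0.
\end{equation}
For $k=1$ this reads
\begin{equation}\label{one}
\big(b_t(a')-\bar b_t\big)^\top\big(H_z(t,a_1)-\bar H_z(t)\big)=0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion 1 is Lemma \ref{girs} with $\D(\mu)=0$.

For assertion 2, let $V_t(\omega)$ be the range of the matrix $\E'[P_tP_t^\top]$. It contains $\bar P_t$ by (\ref{mean}). We show that, a.e., $V_t$ is orthogonal to $f_t(a')-\bar f_t$ for $a'\in\mathcal A_t$, and is invariant under $D^j_t(a)$ for $a\in\operatorname{supp}\mu_t$. These two facts give (\ref{words}).

By Fubini's theorem, for almost every $(t,\omega)$ condition (\ref{MP}) holds $\mathcal P'$-a.s. Fix such a pair and $a'\in\mathcal A_t$. The random variable $P_t\cdot(f_t(a')-\bar f_t)$ on $\Omega'$ is nonpositive. Its mean is $\bar P_t\cdot(f_t(a')-\bar f_t)$, which is nonnegative because $a'$ is a maximizer. So this random variable vanishes, and the orthogonality follows.

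Next fix $\omega$, and put $S_t=\E'[Q_tQ_t^\top]$ and $\widetilde D^j_t=\Phi_t^{-1}D^j_t\Phi_t$. By (\ref{freeze}), $S$ is absolutely continuous and
\begin{equation}\label{S}
\dot S_t=\sum_j\int_U\widetilde D^j_t(a)\,S_t\,\widetilde D^j_t(a)^\top\mu_t(da)\ \ge0.
\end{equation}
The kernel of $S_t$ is therefore nonincreasing in $t$, and it is locally constant outside a finite set of times. Take $t$ outside this set and such that (\ref{S}) holds, and let $x\in\ker S_t$. Then $x^\top S_sx=0$ for $s$ near $t$, so $x^\top\dot S_tx=0$. It follows that $\widetilde D^j_t(a)^\top x\in\ker S_t$ for $\mu_t$-almost every $a$, and by continuity for every $a\in\operatorname{supp}\mu_t$. Hence the range of $S_t$ is invariant under $\widetilde D^j_t(a)$. Since $V_t$ is the image of this range by $\Phi_t$, it is invariant under $D_t^j(a)$.

Finally, (\ref{one}) follows from $D^j_t(a)\bar P_t=(H_{z^j}(t,a)-\bar H_{z^j}(t),0)$.
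\end{proof}

We say that the \emph{twist condition} holds along $\mu$ if, a.e.,
\begin{equation}\label{twist}
\big(b_t(a)-b_t(a')\big)^\top\big(H_z(t,a)-H_z(t,a')\big)\ne0\quad\text{in $\R^d$, for all }a\ne a'.
\end{equation}
When $b_z$ does not depend on the control, the second factor is $h_z(a')-h_z(a)$, so (\ref{twist}) can be checked on the data alone.

\begin{corollary}\label{pure}
Under (H1), an optimal relaxed control along which the twist condition holds is a strict control.
\end{corollary}

\begin{proof}
Let $a,a'\in\operatorname{supp}\mu_t$. Identity (\ref{one}) holds for the four ordered pairs formed from $a$ and $a'$. Taking differences gives (\ref{first}), so $a=a'$.
\end{proof}

In the following case, (\ref{MP}) has an explicit equivalent form on the original space.

\begin{corollary}
Assume (H1) and that $b_z$ does not depend on the control. Let $\mu\in\mathcal R$, let $\phi$ be the upper left $n\times n$ block of $\Phi$, and put
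\[
\Sigma_t=\phi_t\Big(\int_0^t\phi_s^{-1}\sum_j\mathrm{Cov}_{\mu_s}(h_{z^j})\,(\phi_s^{-1})^\top ds\Big)\phi_t^\top.
\]
Then (\ref{MP}) holds if and only if, a.e.,
\[
\operatorname{supp}\mu_t\subset\mathcal A_t\qquad\text{and}\qquad\Sigma_t\big(b_t(a)-\bar b_t\big)=0\quad\text{for every }a\in U.
\]
\end{corollary}

\begin{proof}
Only the last column of $D^j_t(a)$ is nonzero, and it equals $(h_{z^j}(a)-\bar h_{z^j},0)$. By variation of constants, for fixed $\omega$ the vector $p_t$ is Gaussian with mean $\bar p_t$ and covariance $\Sigma_t$. Thus $P_t\cdot(f_t(a)-\bar f_t)$ is Gaussian. It is almost surely nonpositive if and only if its variance is zero and its mean is nonpositive. Apply this to a countable dense set of points $a$.
\end{proof}

\subsection{Sufficient optimality conditions}

In the next theorem the Hamiltonian need not be jointly concave in the state and the control. The proof uses a coupling in the spirit of Hajek's comparison of diffusions \cite{Hajek}.

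\begin{theorem}[Sufficient optimality conditions for relaxed controls]\label{suff}
Assume (H1). Suppose that $g$ is convex, that $f$ is affine in $(y,z)$ for each $(t,a)$, and that $f_y$ does not depend on $a$. Let $\mu\in\mathcal R$ be balanced in the following sense: $\Gamma_t$ is deterministic and, a.e.,
\[
\bar C^j_t=0\quad(1\le j\le d),\qquad\sum_jC^j_t(a)\otimes C^j_t(a)\le\Gamma_t\quad\text{for all }a\in U.
\]
Then $\mu$ is optimal if and only if it satisfies (\ref{MP}).
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{main}. Suppose that (\ref{MP}) holds. The matrix $A_t$ is deterministic and $dP=-(A\,dt+dG)P$, so $P$ depends only on $\omega'$. Let $\mathcal K_t$ be the closed convex hull of the support of the law of $P_t$. Then (\ref{MP}) gives, for almost every $(t,\omega)$,
\begin{equation}\label{cone}
x\cdot\big(f_t(a)-\bar f_t\big)\le0\qquad\text{for all }x\in\mathcal K_t,\ a\in U.
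\end{equation}

Let $u\in\mathcal U$, and let $X$ solve
\[
dX_t=-\Big(A_t\,dt+\sum_jC^j_t(u_t)\,dW^j_t\Big)X_t,\qquad X_0=P_0.
\]
Apply It\^o's formula as in (\ref{dual}), with $X$ in place of $\bar P$. Since $f$ is affine and $g$ is convex,
\begin{equation}\label{lower}
J(u)-J(\mu)\ge-\E\int_0^TX_t\cdot\big(f_t(u_t)-\bar f_t\big)dt,
\end{equation}
where $f_t$ is evaluated along the trajectory of $\mu$.

Put $\Lambda_t=\Gamma_t-\sum_jC^j_t(u_t)\otimes C_t^j(u_t)\ge0$ and
\[
G^u_t=\sum_j\int_0^tC^j_s(u_s)\,dW^j_s+\int_0^t\Lambda_s^{1/2}dB_s.
\]
This continuous martingale has the deterministic bracket $\int_0^\cdot\Gamma_s\,ds$, so it has the same law as $G$. The solution of $dP^u=-(A\,dt+dG^u)P^u$ with $P^u_0=P_0$ therefore has the same law as $P$. In particular $P^u_t\in\mathcal K_t$ almost surely.

The argument that gave (\ref{mean}) shows that $X_t=\E'P^u_t$. Hence $X_t\in\mathcal K_t$ by convexity. Now (\ref{cone}) and (\ref{lower}) give $J(u)\ge J(\mu)$. By Lemma \ref{traj}, $\mu$ is optimal.
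\end{proof}

\section{Necessary optimality conditions for strict controls}

For a strict control, (\ref{MP}) is the classical condition. However, assertion 3 of Theorem \ref{main}, applied to nearby relaxed controls, gives more.

\begin{theorem}[Conditions on all maximizers]\label{ties}
Assume (H1) and (H2). Let $\mu$ be an optimal control, strict or relaxed. Then, a.e.,
\begin{equation}\label{all}
\big(b_t(a')-\bar b_t\big)^\top\big(H_z(t,a)-\bar H_z(t)\big)=0\qquad\text{for all }a,a'\in\mathcal A_t.
\end{equation}
In particular, if the twist condition holds along $\mu$, then the Hamiltonian has a.e.\ exactly one maximizer.
\end{theorem}

\begin{proof}
Fix an index $j$, a time $\tau$, and two predictable selections $w,w'$ of $\mathcal A$. Let $\lambda_t=\pm\mathbf 1_{\{t\ge\tau\}}$, with either sign. For $0<\eps\le1$ put $q^\eps=(1-\eps)\mu+\eps\delta_w$. A superscript $\eps$ marks the quantities computed along $q^\eps$.

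\emph{Step 1. A small defect.} Both $\mu_t$ and $\delta_{w_t}$ are carried by $\mathcal A_t$, so the first order term in (\ref{exp}) vanishes. Hence $J(q^\eps)-J^*\le C\eps^2$, and Theorem \ref{main} gives $\D(q^\eps)\le C\eps$.

Consider the weight for $q^\eps$ whose only nonzero component is
\[
\theta^j_t(a)=\sqrt\eps\,\lambda_t\,\frac{\mathbf 1_{\{a=w_t\}}}{q^\eps_t(\{w_t\})}.
\]
Since $q^\eps_t(\{w_t\})\ge\eps$, we may take $K=1$. Moreover $\Theta_t=\sqrt\eps\,\lambda_tD^{j,\eps}_t(w_t)$. Let $X^\eps$ be the corresponding solution of (\ref{theta}). Lemma \ref{girs} gives
\begin{equation}\label{small}
\Delta(q^\eps,X^\eps)\le C\eps^{3/4}.
\end{equation}

\emph{Step 2. Expansion of $X^\eps$.} Put $\kappa_t=\eps+|\zeta^{q^\eps}_t-\zeta^\mu_t|$. By Lemma \ref{expand}, $\E(\int_0^T\kappa_t^2dt)^2\le C\eps^4$. By (H2), the functions $f^\eps_t$, $A^\eps_t$, $C^{i,\eps}_t$ and their $q_t^\eps$-averages differ by at most $C\kappa_t$ from the corresponding quantities along $\mu$. Let
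\[
r_t=-\Phi_t\int_0^t\lambda_s\Phi_s^{-1}D^j_s(w_s)\bar P_s\,ds.
\]
This process solves (\ref{avg}) with initial value $0$ and the additional drift $-\lambda_tD^j_t(w_t)\bar P_t$. Hence $\sup_t|r_t|$ has moments of all orders.

The difference $X^\eps-\bar P-\sqrt\eps\,r$ solves the linear equation of $X^\eps$ with an initial value of order $\eps$. Its additional drift and diffusion terms are bounded by $C\kappa_t(|\bar P_t|+|r_t|)$. The standard estimate for linear stochastic differential equations gives
\[
\E\sup_t|X^\eps_t-\bar P_t-\sqrt\eps\,r_t|^2\le C\eps^2.
\]
Since $\bar P_t\cdot(f_t(w'_t)-\bar f_t)=0$, it follows that
\[
\E\int_0^T\Big|X^\eps_t\cdot\big(f^\eps_t(w'_t)-\bar f^\eps_t\big)-\sqrt\eps\;r_t\cdot\big(f_t(w'_t)-\bar f_t\big)\Big|\,dt\le C\eps.
\]

\emph{Step 3. The pointwise identity.} The integrand of $\Delta(q^\eps,X^\eps)$ dominates the positive part of $X^\eps_t\cdot(f^\eps_t(w'_t)-\bar f^\eps_t)$. By (\ref{small}) and Step 2,
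\[
\E\int_0^T\big[r_t\cdot(f_t(w'_t)-\bar f_t)\big]^+dt\le C\eps^{1/4}.
\]
Let $\eps\to0$, and use both signs of $\lambda$. We obtain, for almost every $(t,\omega)$ and every rational $\tau\in[0,t)$,
\[
\big(f_t(w'_t)-\bar f_t\big)\cdot\Phi_t\int_\tau^t\Phi_s^{-1}D^j_s(w_s)\bar P_s\,ds=0.
\]
Divide by $t-\tau$ and let $\tau\uparrow t$. Lebesgue's differentiation theorem, applied for each $\omega$, gives $(f_t(w'_t)-\bar f_t)\cdot D^j_t(w_t)\bar P_t=0$ a.e.

The predictable compact-valued map $\mathcal A$ has a countable family of predictable selections whose values are dense in $\mathcal A_t$ \cite[Chapter III]{CV}. Continuity in $(a,a')$ then gives (\ref{all}). The last assertion follows as in Corollary \ref{pure}.
\end{proof}

\section{Examples}

The first example satisfies (H1), (H2) and all the assumptions of \cite[Theorem 18]{B1}. It shows that Theorem \ref{main} is strictly stronger than that theorem.

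\begin{example}\rm
Let $n=d=1$, $U=\{-1,1\}$, $\xi=0$, $g=0$, and
\[
b=a,\qquad h=\frac{y^2}{1+y^2}+\sigma a\arctan z,\qquad\sigma\in\R.
\]
The control $\mu=\frac12(\delta_{-1}+\delta_1)$ has $y=z=0$ and $\bar p=0$. It satisfies the principle of \cite{B1} for every $\sigma$. For $\sigma=0$ it is the unique optimal control, as in the classical example of chattering.

Let $\sigma\ne0$. Then $p$ has the law of $\sigma$ times a Brownian motion, and $H=p_ta$ along the trajectory. Hence
\[
\D(\mu)=\E\int_0^T|p_t|\,dt=\frac23\sqrt{\frac2\pi}\,|\sigma|\,T^{3/2}>0,
\]
and $\mu$ is not optimal. Moreover, the left side of (\ref{twist}) equals $-4\sigma/(1+z^2)$, so the twist condition holds along every control. By Corollary \ref{pure}, any optimal relaxed control of this problem is strict, however small $|\sigma|>0$ is.
\end{example}

In the second example, (\ref{MP}) decides optimality exactly. It rules out a control that is a local minimizer for the uniform total variation distance on $\mathcal R$.

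\begin{example}\rm
Let $n=2$, $d=1$, $\xi=0$ and $U=\{(1,0),(-1,0),(0,1)\}$. Let $O$ be the rotation by $\pi/2$, let $e_1=(1,0)^\top$, and fix $c>1$. For $a=(a^1,a^2)$ put
\[
b=a^1Oz+a^2e_1,\qquad h=c\,a^2,\qquad g(y)=e_1\cdot y.
\]
Assumption (H1) holds. For $q\in\mathcal R$, the averaged adjoint equation is $d\bar p=-\bar a^1O^\top\bar p\,dW$ with $\bar p_0=e_1$. It\^o's formula gives
\begin{equation}\label{ex}
|\bar p_t|=\exp\Big(\frac12\int_0^t(\bar a^1_s)^2ds\Big),\qquad J(q)=\E\int_0^T\bar a^2_t\,(c-e_1\cdot\bar p_t)\,dt,
\end{equation}
where $\bar a^1$ and $\bar a^2$ are the $q_t$-averages of the two coordinates of $a$.

Take $\mu=\frac12(\delta_{(1,0)}+\delta_{(-1,0)})$. Then $y=z=0$, $J(\mu)=0$, $\bar p=e_1$, and $H=a^2(e_1\cdot p-c)$ along the trajectory. The principle of \cite{B1} holds for every $T$. By (\ref{ex}), $J(q)\ge J(\mu)$ whenever $|\bar a^1|\le(2\log c/T)^{1/2}$ a.e. So $\mu$ is a local minimizer for the distance $\operatorname{ess\,sup}_{t,\omega}\|q_t-\mu_t\|_{TV}$, for every $T$.

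The adjoint process (\ref{adj}) has the law of $e^{t/2}(\cos\beta_t,\sin\beta_t)$, where $\beta$ is a Brownian motion. Condition (\ref{MP}) says that $e_1\cdot p_t\le c$ a.e., that is, $T\le2\log c$. The control $\mu$ is balanced, so Theorem \ref{suff} applies:
\[
\mu\text{ is optimal}\quad\Longleftrightarrow\quad T\le2\log c.
\]
\end{example}

\end{document}
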